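# A Short Complexity Proof for Iterative Minimax Games with Coupled Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Xu and Dai showed that their primal-dual alternating proximal gradient (PDAPG) algorithm reaches an $\varepsilon$-stationary point of a nonsmooth minimax problem with coupled linear constraints in $\mathcal O(\varepsilon^{-2})$ iterations in the nonconvex-strongly concave setting, and in $\mathcal O(\varepsilon^{-4})$ iterations in the nonconvex-concave setting. We derive both results from one identity, obtained by testing two consecutive values of the potential function at the same inner maximizer. The proof does not differentiate the value function or track the best response, and it uses no error-bound theorem or minimax theorem. It covers the full original parameter ranges and gives the original explicit bounds, up to rounding of the iteration index.

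## 1. Introduction

Games in which the two players draw on a common resource lead to minimax problems with coupled constraints. For example, an attacker and a regular user of a network may compete for the same edge capacities [9]. A general model is

$$
\min_{x\in\mathcal X}\ \max_{\substack{y\in\mathcal Y\\ Ax+By=c}}\ \{f(x,y)+h(x)-g(y)\}. \tag{1}
$$

The sets $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y\subseteq\mathbb R^m$ are nonempty, compact and convex, and $c\in\mathbb R^p$. The functions $h$ and $g$ are real-valued and convex. The function $f$ is smooth and concave in $y$, but need not be convex in $x$.

Solving (1) globally is NP-hard [9], so one looks for stationary points. Zhang, Xu and Dai [12] introduced the single-loop PDAPG algorithm for this purpose. Their main result, Theorems 2 and 3 of [12], bounds its iteration complexity. This paper gives a simpler proof of that result.

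### 1.1. Contributions

The analysis in [12] uses a potential function of the form $2\max_uF(z,u)-F(z,y)$, where $z=(x,\lambda)$. Its two terms are expanded separately. This requires a gradient formula and a smoothness estimate for the value function, and an error-bound theorem [4] applied at two different best responses. Strong duality is then used to bound the potential from below.

We keep the potential but do not expand it. If $u$ attains the maximum after an iteration, we use the same $u$ as a test point before the iteration. The decrease of the potential is then at least

$$
(\text{ascent in }y)+(\text{descent in }z)-2\,(\text{a mixed difference of }F).
$$

The nonsmooth terms and the regularizer cancel in the mixed difference, which is bounded by adding two optimality conditions. The resulting lemma serves both settings. Its proof needs only first-order optimality conditions and the quadratic bound for a function with Lipschitz gradient.

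The argument also repairs two points in [12]: the placement of $g$ in the potential (Remark 1), and the first iterations of the concave setting (Remark 3).

### 1.2. Related Works

For nonconvex-strongly concave problems, the usual analysis of gradient descent-ascent shows that the best response is Lipschitz and the value function is smooth. It then solves a recursion for the distance to the best response [1, 2, 6]. Tapia-Riera et al. [8] recently shortened this argument for unconstrained $x$, while retaining all three steps. None of these steps is needed below.

Potentials that add a multiple of the inner optimality gap to the value function appear in Yang et al. [11]. The one used here is taken from [12]. Zhang et al. [13] analyze a zeroth-order version of PDAPG by the same route as [12]. Li et al. [5] use this potential for smooth problems without coupled constraints, again starting from a separate descent estimate for the value function. Vanishing regularization for the concave setting was used earlier by Lu et al. [7] and Xu et al. [10].

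Our two ingredients are classical. Testing a maximum at the maximizer of a neighboring problem is the elementary step in the proof of Danskin's theorem [3]. Adding two optimality conditions is the usual proof that a best response is Lipschitz [6]. The simplification comes from applying the first to the whole potential, and the second directly to the new maximizer and the new iterate.

### 1.3. Organization

Section 2 recalls the algorithm and states two lemmas and the two complexity theorems. Section 3 concludes. All proofs are in the Appendix.

### 1.4. Notations

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $(t)_+=\max\{t,0\}$. We put $\sigma=\max_{y\in\mathcal Y}\|y\|$ and

$$
\operatorname{Prox}^{\alpha}_{h,\mathcal X}(v)=\arg\min_{x\in\mathcal X}\Big\{h(x)+\frac\alpha2\|x-v\|^2\Big\}.
$$

This map is nonexpansive.

## 2. Nonconvex-(Strongly) Concave Minimax Problems with Coupled Linear Constraints

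### 2.1. Lagrangian and Stationarity

The following assumptions are in force throughout.

**Assumption 1.** Each of $\nabla_xf$ and $\nabla_yf$ is $L$-Lipschitz in $x$ and in $y$ separately on $\mathcal X\times\mathcal Y$, where $L>0$. Each $f(x,\cdot)$ is $\mu$-strongly concave, where $\mu\ge0$ and $\mu=0$ means concave.

**Assumption 2.** For every $x\in\mathcal X$, some $y\in\mathcal Y$ satisfies $Ax+By=c$.

Assumption 2 says that the inner maximum in (1) exists. It is implicit in [12], where the value of (1) is taken to be finite. We use it only to show that the constant $\Delta$ below is finite.

Write $z=(x,\lambda)\in\mathcal X\times\mathbb R^p$ and $\mathcal L(z,y)=f(x,y)-\lambda^\top(Ax+By-c)$. Stationarity is measured as in [12].

**Definition 1.** Given $\alpha,\beta>0$, let $G^{\alpha,\beta}(z,y)$ be the vector with blocks

$$
\begin{aligned}
G^x&=\alpha\big(x-\operatorname{Prox}^{\alpha}_{h,\mathcal X}(x-\tfrac1\alpha\nabla_x\mathcal L(z,y))\big),\\
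G^y&=\beta\big(y-\operatorname{Prox}^{\beta}_{g,\mathcal Y}(y+\tfrac1\beta\nabla_y\mathcal L(z,y))\big),\\
G^\lambda&=c-Ax-By.
\end{aligned}
$$

The pair $(x,y)$ is *$\varepsilon$-stationary* if $\|G^{\alpha,\beta}(z,y)\|\le\varepsilon$ for some $\lambda$.

### 2.2. The PDAPG Algorithm and Its Potential Function

For a regularization parameter $\rho_k\ge0$, set

$$
\mathcal L_k(z,y)=\mathcal L(z,y)-\frac{\rho_k}2\|y\|^2,\qquad F_k(z,y)=\mathcal L_k(z,y)+h(x)-g(y).
$$

**Algorithm 1 (PDAPG [12]).** Choose $x_1\in\mathcal X$, $y_1\in\mathcal Y$, $\lambda_1\in\mathbb R^p$ and positive parameters $\beta,\alpha_k,\gamma_k$. For $k=1,2,\dots$, compute

$$
\begin{aligned}
y_{k+1}&=\operatorname{Prox}^{\beta}_{g,\mathcal Y}\big(y_k+\tfrac1\beta\nabla_y\mathcal L_k(z_k,y_k)\big),\\
x_{k+1}&=\operatorname{Prox}^{\alpha_k}_{h,\mathcal X}\big(x_k-\tfrac1{\alpha_k}\nabla_x\mathcal L(z_k,y_{k+1})\big),\\
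\lambda_{k+1}&=\lambda_k+\gamma_k(Ax_{k+1}+By_{k+1}-c).
\end{aligned}
$$

Let $G_k=G^{\alpha_k,\beta}(z_k,y_k)$ and $T(\varepsilon)=\min\{k:\|G_k\|\le\varepsilon\}$. Denote the step lengths by

$$
a_k=\|x_{k+1}-x_k\|,\qquad b_k=\|y_{k+1}-y_k\|,\qquad \ell_k=\|\lambda_{k+1}-\lambda_k\|.
$$

The parameter rules of [12] are conveniently written in terms of

$$
r=1+\frac L\beta,\qquad \mu_k=\mu+\rho_k,\qquad \eta_k=\frac{r(2\beta+\mu_k)}{\mu_k},\qquad Q_k=r^2\eta_k^2 .
$$

The potential function and the initial gap are

$$
M_k(z,y)=2\max_{u\in\mathcal Y}F_k(z,u)-F_k(z,y),\qquad
\Delta=M_1(z_1,y_1)-\inf_{k,z,y}M_k(z,y)+\rho_1\sigma^2 .
$$

In particular, $\Delta\ge\rho_1\sigma^2$. The gap $\Delta$ is the constant $d_2$ of [12] in the strongly concave setting, and $\tilde d_3$ in the concave setting.

**Remark 1.** The inner maximum must contain $-g$. This term is present in the proof of [12, Lemma 1], but is missing from the definition of the value function there.

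To see that it matters, take $\mathcal X=\mathcal Y=[-3,3]$, $f=xy-y^2/2$, $g(y)=y$, and let $h,A,B,c$ vanish. Without the term, the potential is $x^2-xy+y^2/2+y$. Its minimizer $(-1,-2)$ would have zero initial gap, although it is not stationary.

The following lemma is the core of the proof.

**Lemma 1.** *Assume that $0\le\rho_{k+1}\le\rho_k\le4\beta$ and $\mu_k>0$ for all $k$. Define*

$$
\delta_k=\Big(\alpha_k-\frac{L(1+Q_k)}2\Big)a_k^2+\Big(\frac1{\gamma_k}-\frac{\|B\|^2Q_k}{L}\Big)\ell_k^2+\Big(\beta-\frac{L+\rho_k}2-\frac L{r^2}\Big)b_k^2 .
$$

*Then $\sum_{k=1}^N\delta_k\le\Delta<\infty$ for every $N\ge1$.*

The second lemma is the routine comparison of the residual with the step lengths; compare [12, Lemma 5].

**Lemma 2.** *For every $k\ge1$,*

$$
\|G_k^x\|\le\alpha_ka_k+Lb_k,\qquad \|G_k^y\|\le\beta b_k+\rho_k\sigma,
$$

$$
\|G_{k+1}^\lambda\|=\frac{\ell_k}{\gamma_k},\qquad \|G_k^\lambda\|\le\frac{\ell_k}{\gamma_k}+\|A\|a_k+\|B\|b_k .
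$$

### 2.3. Nonconvex-Strongly Concave Setting

Here $\mu>0$, $\rho_k=0$, $\alpha_k=\alpha$ and $\gamma_k=\gamma$. Thus $Q_k=Q$ is constant.

**Theorem 1** (Theorem 2 of [12]). *Assume that the numbers*

$$
e_x=\alpha-\frac{L^3}{(L+\beta)^2}-LQ-\frac{L^2}\mu-\frac{3L}2,\qquad
e_y=\beta-\frac{5L}2,\qquad
e_\lambda=\frac1\gamma-\frac{2\|B\|^2Q}L-L-\frac{L^2}\mu
$$

*are positive, and put*

$$
d_1=\frac{\min\{e_x,e_y,e_\lambda\}}{\max\{2\alpha^2+3\|A\|^2,\ \beta^2+2L^2+3\|B\|^2,\ 3/\gamma^2\}} .
$$

*Then, for every $\varepsilon>0$,*

$$
T(\varepsilon)\le1+\frac{\Delta}{d_1\varepsilon^2}.
$$

The additive constants here and in Theorem 2 are omitted in [12]. Some such term is necessary, since $T(\varepsilon)\ge1$ however large $\varepsilon$ is.

**Remark 2.** The two supplements to this theorem in [12] also follow.

(a) The hypotheses give $\delta_k\ge\frac\alpha2a_k^2+\frac1{2\gamma}\ell_k^2+Lb_k^2$. Using the equality in Lemma 2, we get

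$$
\sum_{k\ge2}\|G_k\|^2\le\max\Big\{4\alpha,\ \frac2\gamma,\ \frac{\beta^2+2L^2}{L}\Big\}\Delta .
$$

Take $\beta=3L$, and take $\alpha$ and $1/\gamma$ within a constant factor of their lower bounds. With $\kappa=L/\mu$, the complexity is then $\mathcal O\big(\kappa^2(L+\|B\|^2/L)\Delta\,\varepsilon^{-2}\big)$.

(b) The sets $\mathcal X$ and $\mathcal Y$ need only be closed and convex, provided the inner value in (1) is bounded below on $\mathcal X$. The maximizers still exist by strong concavity, the terms containing $\sigma$ are absent, and (9) below still gives $\Delta<\infty$.

### 2.4. Nonconvex-Concave Setting

Here $\mu=0$, so that $\mu_k=\rho_k$.

**Theorem 2** (Theorem 3 of [12]). *Fix $\beta>5L/2$ and $\tau>1$. Run Algorithm 1 with $\rho_k=2(L+\beta)k^{-1/4}$ and*

$$
\alpha_k=\frac{L^3}{(L+\beta)^2}+\tau LQ_k+\frac{\tau L^2}{\rho_k}+\frac{3L}2,\qquad
\frac1{\gamma_k}=\Big(\frac{2\|B\|^2}L+(\tau-1)L\Big)Q_k+L+\frac{\tau L^2}{\rho_k}.
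$$

*Put*

$$
d=\max\Big\{\frac{8\tau^2}{(\tau-1)^2},\ \frac{(\beta^2+2L^2+3\|B\|^2)\rho_1}{(\beta-\frac{5L}2)L^2(\tau-1)}\Big\}.
$$

*Then, for every $\varepsilon>0$,*

$$
T(\varepsilon)\le2+\frac{4\Delta^2d^2L^2(\tau-1)^2\big[2(L+\beta)^3(L+2\beta)^2+L\beta^4\big]^2}{\beta^8(L+\beta)^2\,\varepsilon^4}. \tag{2}
$$

The bound in [12] is the maximum of two terms. The first is the fraction in (2), with $d$ replaced by a constant $\tilde d_4\ge d$. Thus (2) gives that bound up to the additive constant, and $d$ no longer involves $\|A\|$.

**Remark 3.** For small $k$, the coefficient of $b_k^2$ in Lemma 1 can be negative, because the $y$-step can overshoot. It cannot be replaced by $\beta-5L/2$, as it is in [12, Lemma 6].

Indeed, let $f,g,h,A,B,c$ vanish, and take $\mathcal Y=[-1,1]$, $L=1$, $\beta=4$ and $y_1=1$. Then $y_2=-1$ and $M_k=\rho_ky^2/2$. That lemma would give $\rho_1-\rho_2\ge4$, whereas $\rho_1-\rho_2<2$. Our proof bounds the total effect of the overshoot by one integral.

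## 3. Conclusions

Both complexity bounds for PDAPG follow from comparing consecutive values of the potential at one common maximizer. No regularity of the value function is needed. The unbounded multiplier causes no difficulty, because it disappears from the Lagrangian at any feasible point.

## 4. Appendix

### 4.1. The Proofs of the Lemmas in Section 2.2

**The proof of Lemma 1.** Fix $k$. Drop this index from the iterates and step lengths, and mark the next iterates by $+$. Let $u$ maximize $F_k(z^+,\cdot)$ over $\mathcal Y$, and set $\psi=F_k(z^+,\cdot)-F_k(z,\cdot)$. Using $u$ as a test point in $M_k(z,y)$ gives

$$
\begin{aligned}
M_k(z,y)-M_k(z^+,y^+)&\ge2F_k(z,u)-F_k(z,y)-2F_k(z^+,u)+F_k(z^+,y^+)\\
&=\big[F_k(z,y^+)-F_k(z,y)\big]+\big[F_k(z,y^+)-F_k(z^+,y^+)\big]-2\big[\psi(u)-\psi(y^+)\big].
\end{aligned}\tag{3}
$$

*The first two brackets.* The optimality condition for $y^+$ is

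$$
\langle\nabla_y\mathcal L_k(z,y)-\beta(y^+-y),\,v-y^+\rangle\le g(v)-g(y^+)\qquad(v\in\mathcal Y). \tag{4}
$$

Take $v=y$. Since $\nabla_y\mathcal L_k(z,\cdot)$ is $(L+\rho_k)$-Lipschitz,

$$
F_k(z,y^+)-F_k(z,y)\ge\Big(\beta-\frac{L+\rho_k}2\Big)b^2. \tag{5}
$$

In the same way, the $x$-step lowers $F_k$ by at least $(\alpha_k-L/2)a^2$. The $\lambda$-step lowers it by exactly $\langle\lambda^+-\lambda,Ax^++By^+-c\rangle=\ell^2/\gamma_k$. Hence

$$
F_k(z,y^+)-F_k(z^+,y^+)\ge\Big(\alpha_k-\frac L2\Big)a^2+\frac{\ell^2}{\gamma_k}. \tag{6}
$$

*The third bracket.* Up to a constant, $\psi(v)=f(x^+,v)-f(x,v)-\langle\lambda^+-\lambda,Bv\rangle$. Therefore, on $\mathcal Y$,

$$
\|\nabla\psi\|\le w:=La+\|B\|\ell .
$$

Optimality of $u$ gives $\langle\nabla_y\mathcal L_k(z^+,u),y^+-u\rangle\le g(y^+)-g(u)$. Add this to (4) with $v=u$, and use the $\mu_k$-strong concavity of $\mathcal L_k(z^+,\cdot)$:

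$$
\begin{aligned}
\mu_k\|u-y^+\|^2&\le\langle\nabla_y\mathcal L_k(z^+,y^+)-\nabla_y\mathcal L_k(z,y)+\beta(y^+-y),\,u-y^+\rangle\\
&=\langle\nabla\psi(y^+)+\nabla_yf(x,y^+)-\nabla_yf(x,y)+(\beta-\rho_k)(y^+-y),\,u-y^+\rangle\\
&\le\big(w+(L+|\beta-\rho_k|)\,b\big)\|u-y^+\|.
\end{aligned}\tag{7}
$$

Since $\rho_k\le4\beta$, we have $L+|\beta-\rho_k|\le L+\beta+\rho_k/2\le\mu_k\eta_k/2$. The AM-GM inequality gives $Q_k\ge\eta_k^2\ge8\beta r^2/\mu_k\ge32L/\mu_k$. By (7) and Young's inequality,

$$
\begin{aligned}
2\big[\psi(u)-\psi(y^+)\big]\le2w\|u-y^+\|&\le\eta_kwb+\frac{2w^2}{\mu_k}\le\frac L{r^2}b^2+\Big(\frac14+\frac1{16}\Big)\frac{Q_k}Lw^2\\
&\le\frac L{r^2}b^2+\frac{LQ_k}2a^2+\frac{\|B\|^2Q_k}L\ell^2 .
\end{aligned}\tag{8}
$$

The last step uses $w^2\le\frac32L^2a^2+3\|B\|^2\ell^2$. Substituting (5), (6) and (8) into (3) yields

$$
\delta_k\le M_k(z_k,y_k)-M_k(z_{k+1},y_{k+1}).
$$

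*Summation.* From $0\le F_{k+1}-F_k\le\frac12(\rho_k-\rho_{k+1})\sigma^2$ we get $M_{k+1}\le M_k+(\rho_k-\rho_{k+1})\sigma^2$. Telescoping gives $\sum_{k\le N}\delta_k\le\Delta$.

Finally, for any $z=(x,\lambda)$ and $y$, restricting the maximum to feasible points removes $\lambda$:

$$
M_k(z,y)\ge\max_{v\in\mathcal Y}F_k(z,v)\ge\max_{\substack{v\in\mathcal Y\\ Ax+Bv=c}}\{f(x,v)+h(x)-g(v)\}-\frac{\rho_1\sigma^2}2. \tag{9}
$$

The right side is bounded below, by Assumption 2 and compactness. Thus $\Delta<\infty$. ∎

**The proof of Lemma 2.** The arguments of the proximal maps in $G_k^x$ and in the $x$-update differ by at most $Lb_k/\alpha_k$. Those in $G_k^y$ and in the $y$-update differ by at most $\rho_k\sigma/\beta$. Nonexpansiveness gives the first two bounds. The equality is the $\lambda$-update, and the last bound follows from it by the triangle inequality. ∎

### 4.2. The Proofs of the Theorems in Sections 2.3 and 2.4

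**The proof of Theorem 1.** Comparing coefficients gives $\delta_k\ge e_xa_k^2+e_yb_k^2+e_\lambda\ell_k^2$. Lemma 2 gives

$$
\|G_k\|^2\le(2\alpha^2+3\|A\|^2)a_k^2+(\beta^2+2L^2+3\|B\|^2)b_k^2+\frac3{\gamma^2}\ell_k^2 .
$$

Hence $d_1\|G_k\|^2\le\delta_k$, and Lemma 1 yields $d_1\sum_k\|G_k\|^2\le\Delta$. Since $\|G_k\|>\varepsilon$ for all $k<T(\varepsilon)$, the bound follows. ∎

**The proof of Theorem 2.** Steps 1 and 2 prove the rate. Step 3 is the arithmetic that recovers the constant of [12]. Put

$$
s=L+\beta,\qquad q=\frac{\beta-5L/2}{s}\in(0,1).
$$

Lemma 1 applies because $\rho_1=2s\le4\beta$.

*Step 1: the steps are square-summable.* The first two coefficients in $\delta_k$ are at least $\alpha_k/2$ and $1/(2\gamma_k)$. We have $\beta-L/2=(4+3q)s/7$, and AM-GM gives $L/r^2=L\beta^2/s^2\le4s/27$. So the third coefficient is at least $s(\theta-k^{-1/4})$, where $\theta=0.42(1+q)$.

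For any $\theta_0\in(0,\theta]$,

$$
sb_k^2\le4s\sigma^2\le2\Delta,\qquad
\sum_{k\ge1}(k^{-1/4}-\theta_0)_+\le\int_0^\infty(v^{-1/4}-\theta_0)_+\,dv=\frac1{3\theta_0^3}.
$$

Write $Z=\sum_k(\alpha_ka_k^2+\ell_k^2/\gamma_k)$. Lemma 1 now gives

$$
\frac Z2+(\theta-\theta_0)\,s\sum_kb_k^2\le\Big(1+\frac2{3\theta_0^3}\Big)\Delta .
$$

The choices $\theta_0=\theta$ and $\theta_0=0.4$ yield, respectively,

$$
Z\le2\Big(1+\frac9{(1+q)^3}\Big)\Delta,\qquad s^2\sum_kb_k^2\le300\rho_1\Delta. \tag{10}
$$

*Step 2: the rate.* For $k\ge2$, Lemma 2 gives

$$
\|G_k\|\le\Big(\alpha_k^2a_k^2+\frac{\ell_{k-1}^2}{\gamma_{k-1}^2}\Big)^{1/2}+sb_k+\rho_k\sigma . \tag{11}
$$

Since $\eta_k=k^{1/4}+r$, both $\alpha_k$ and $1/\gamma_k$ are nonnegative combinations of $(k^{1/4}+r)^2$, $k^{1/4}$ and $1$. Each of these three is at most $\frac14(k^{1/4}+1)^2$ times its value at $k=1$. Hence

$$
\max\{\alpha_k,1/\gamma_k\}\le\tfrac14(k^{1/4}+1)^2\,\bar\alpha,\qquad\text{where }\bar\alpha=\max\{\alpha_1,1/\gamma_1\}.
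$$

Fix an integer $N\ge1$ and put $t=N^{1/4}$, so that $(N+1)^{1/4}\le t+0.19$. Apply Minkowski's inequality to (11) over $2\le k\le N+1$:

$$
t^2\min_{2\le k\le N+1}\|G_k\|\le\frac{t+1.19}2\sqrt{\bar\alpha Z}+\sqrt{\rho_1\Delta}\,\min\big\{2t^2,\ \sqrt{300}+\sqrt2\,t\big\}. \tag{12}
$$

The first entry of the last minimum holds because $sb_k$ and $\rho_k\sigma$ are each at most $\rho_1\sigma\le\sqrt{\rho_1\Delta}$. The second follows from (10) and $\sum_{k=2}^{N+1}k^{-1/2}\le2t^2$.

The right side of (12) is $\mathcal O(t)$. This proves that $T(\varepsilon)=\mathcal O(\varepsilon^{-4})$.

*Step 3: the constant.* Let

$$
W=LQ_1+\frac{L^2}{\rho_1}=\frac{L\,[2s^3(L+2\beta)^2+L\beta^4]}{2\beta^4s},\qquad \Theta=d(\tau-1)W .
$$

The fraction in (2) equals $(4\Delta\Theta)^2/\varepsilon^4$. The two entries in the definition of $d$ give

$$
\Theta\ge8(\tau+1)W,\qquad \Theta\ge\frac{(\beta^2+3\|B\|^2)\rho_1Q_1}{(\beta-5L/2)L}.
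$$

Now $W\ge4L$, $\rho_1/(\beta-5L/2)=2/q$, and $\beta^2Q_1\ge(2\beta+3L)^2\ge64L(\beta-5L/2)$. Therefore

$$
\bar\alpha\le(\tau+1)W+\frac{2\|B\|^2Q_1}L\le\Big(\frac18+\frac q3\Big)\Theta,\qquad \rho_1\le\frac\Theta{64}.
$$

Together with (10), this gives

$$
\bar\alpha Z\le\frac14\Big(1+\frac{8q}3\Big)\Big(1+\frac9{(1+q)^3}\Big)\Delta\Theta\le\frac52\Delta\Theta .
$$

The last inequality holds because $(9-\frac{8q}3)(1+q)^3\ge(9-3q)(1+3q+3q^2)\ge9+24q$.

The right side of (12) is thus at most

$$
\Big(0.8t+0.95+\min\Big\{\frac{t^2}4,\ 2.2+0.2t\Big\}\Big)\sqrt{\Delta\Theta}\ \le\ 2t\sqrt{\Delta\Theta}.
$$

For $1\le t\le3.8$, use the first entry of the minimum; the inequality then reads $(t-1)(t-3.8)\le0$. For $t\ge3.8$, use the second entry.

We have shown that $\min_{k\le N+1}\|G_k\|\le2\sqrt{\Delta\Theta}\,N^{-1/4}$ for every $N\ge1$. Taking $N=1+\lfloor(4\Delta\Theta)^2/\varepsilon^4\rfloor$ proves (2). ∎

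## References

[1] R. I. Boţ and A. Böhm. Alternating proximal-gradient steps for (stochastic) nonconvex-concave minimax problems. *SIAM Journal on Optimization*, 2023. arXiv:2007.13605.

[2] E. Cohen and M. Teboulle. Alternating and parallel proximal gradient methods for nonsmooth, nonconvex minimax: a unified convergence analysis. *Mathematics of Operations Research*, 2025.

[3] J. M. Danskin. *The Theory of Max-Min and Its Application to Weapons Allocation Problems*. Springer, 1967.

[4] D. Drusvyatskiy and A. S. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. *Mathematics of Operations Research*, 2018.

[5] J. Li, M. Nagarajan, S. Pan and N. Zhang. Smoothing meets perturbation: unified and tight analysis for nonconvex-concave minimax optimization. arXiv:2602.14185, 2026.

[6] T. Lin, C. Jin and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.

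[7] S. Lu, I. Tsaknakis, M. Hong and Y. Chen. Hybrid block successive approximation for one-sided non-convex min-max problems: algorithms and applications. *IEEE Transactions on Signal Processing*, 2020.

[8] G. Tapia-Riera, C. Castera and N. Papadakis. On the convergence of proximal algorithms for weakly-convex min-max optimization. arXiv:2603.28484, 2026.

[9] I. Tsaknakis, M. Hong and S. Zhang. Minimax problems with coupled linear constraints: computational complexity and duality. *SIAM Journal on Optimization*, 33(4):2675–2702, 2023.

[10] Z. Xu, H. Zhang, Y. Xu and G. Lan. A unified single-loop alternating gradient projection algorithm for nonconvex-concave and convex-nonconcave minimax problems. *Mathematical Programming*, 2023. arXiv:2006.02032.

[11] J. Yang, N. Kiyavash and N. He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. *NeurIPS*, 2020.

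[12] H. Zhang, Z. Xu and Y.-H. Dai. Iterative minimax games with coupled linear constraints. arXiv:2212.04672. Statement numbers refer to the version with this title; an earlier version is joint with J. Wang.

[13] H. Zhang, Z. Xu and Y.-H. Dai. Zeroth-order primal-dual alternating projection gradient algorithms for nonconvex minimax problems with coupled linear constraints. arXiv:2402.03352.
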